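# AN ALTERNATIVE THEOREM WITH FINITELY MANY MULTIPLIERS AND WEAK E-OPTIMAL SOLUTIONS IN NONCONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be an improvement set in a real locally convex Hausdorff space. We call a set-valued map $F$ nearly $E$-subconvexlike of order $p$ on $S$ if any $p+1$ points of $\operatorname{clcone}(F(S)+E)$ have a convex combination, with at least two nonzero weights, that lies in this cone. Order one is the convexity assumption of Zhao, Yang and Peng. We prove that order $p$ is necessary and sufficient for an alternative theorem with $p$ linear multipliers to hold for every proper solid convex cone containing the ordering cone. For maps of order $p$ and a solid ordering cone, we deduce scalarization, Lagrange multiplier and duality theorems for weak $E$-optimal solutions. The Lagrange multiplier has $p$ linear pieces, and it exists exactly when an image regularity condition holds. The number $p$ does not depend on the dimension and cannot be lowered in general.

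2020 *Mathematics Subject Classification*: 90C26, 90C29, 90C46, 52A30.

*Key words and phrases*: Improvement set, Weak $E$-optimal solution, Alternative theorem, Empty polytope, Scalarization, Lagrange multiplier.

## 1. Introduction

Improvement sets, introduced by Chicco et al. [1] and developed by Gutiérrez et al. [2], allow exact and approximate solutions of vector optimization problems to be studied together. Extending the near subconvexlikeness of Yang et al. [3], Zhao, Yang and Peng [4] proved an alternative theorem for set-valued maps $F$ such that $\operatorname{clcone}(F(S)+E)$ is convex. From it they obtained scalarization, Lagrange multiplier and duality theorems for weak $E$-optimal solutions. This approach was later carried over to proper efficiency [5], to real linear spaces [6] and to quasi interiors [7], again under generalized convexity assumptions.

Without convexity, two kinds of results are available. The first kind determines when a single linear multiplier still exists, see [8, 9]. The second replaces it by a nonlinear object, such as a Gerstewitz functional [10], a Bishop–Phelps functional [11] or a convex process [12].

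Integer programming suggests an intermediate possibility, namely a bounded number of linear multipliers. The bound $2^d$ for $\mathbb Z^d$ goes back to Doignon [13] and Lovász [14], and related optimality certificates are given in [15, 16]. For a subset of $\mathbb R^d$, Averkov [17] bounded the number of facets of a full-dimensional maximal convex set whose interior avoids it by its Helly number. For discrete sets this bound is attained, and it equals the largest number of vertices of an empty polytope [17-19]. Conforti and Di Summa [20] proved a reverse inequality for closed sets. However, a solid subset of $\mathbb R^d$ has Helly number at least $d+1$. The Helly bound therefore does not recover the theorem of [4], and it gives nothing for solid cones in infinite dimensions.

In this paper we introduce nearly $E$-subconvexlikeness of order $p$, a condition on $p+1$ points at a time. Our main result, Theorem 3.2, shows that it holds if and only if the alternative theorem is valid with $p$ multipliers for every proper solid convex cone containing the ordering cone. The alternative theorem of [4] follows from the case $p=1$ of one implication. For maps of order $p$ we then extend the scalarization, Lagrange multiplier and duality theorems of [4], the last two under a necessary and sufficient regularity condition. We also characterize, for a fixed ordering cone, the problems for which $p$ functionals suffice for all solid convex improvement sets.

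The proofs rest on a separation theorem in locally convex spaces, Theorem 3.1. Its tools are maximal free convex sets [14, 17], empty polytopes [18, 19] and the hiding sets of Kaibel and Weltge [21]. In view of [17-20], we claim no priority for the finite-dimensional case of that separation theorem.

## 2. Preliminaries

Let $X$ be a real linear space, and let $Y$ and $Z$ be real locally convex Hausdorff spaces with topological duals $Y^*$ and $Z^*$. Let $K\subset Y$ and $P\subset Z$ be convex cones containing the origin. They need not be closed or pointed. They are assumed to be solid, that is, to have nonempty interior, only where this is stated. We write

$$\operatorname{cone}A=\{\lambda a\mid\lambda\ge0,\ a\in A\},\qquad \sigma_A(\mu)=\sup_{a\in A}\langle a,\mu\rangle .$$

The set $K^+$ consists of the functionals in $Y^*$ that are nonnegative on $K$, and $K^{+s}$ of those that are positive on $K\setminus\{0\}$. An open half-space is a set $\{y\mid\langle y,\mu\rangle<c\}$ with $\mu\in Y^*\setminus\{0\}$ and $c\in\mathbb R$. Repetitions are allowed in lists of half-spaces or functionals. A nonzero functional attains neither its supremum nor its infimum on an open set. In particular, every $\mu\in K^+\setminus\{0\}$ is positive on $\operatorname{int}K$.

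**Definition 2.1.** [1, 2]. A nonempty set $E\subset Y$ is an *improvement set* if $0\notin E$ and $E+K=E$.

From now on $E$ denotes an improvement set, so that $K\ne Y$. We have

$$\operatorname{int}E+K=\operatorname{int}E,\qquad\text{and}\qquad \operatorname{int}E=E+\operatorname{int}K\ \text{ if $K$ is solid}.\tag{1}$$

Indeed, both sums are open subsets of $E$. For the remaining inclusion, write $e\in\operatorname{int}E$ as $(e-\varepsilon k)+\varepsilon k$ with $k\in\operatorname{int}K$ and $\varepsilon>0$ small.

Let $S\subset X$ be nonempty, and let $F:S\rightrightarrows Y$ and $G:S\rightrightarrows Z$ have nonempty values. We study the problem

$$\text{(VP)}\qquad \min F(x)\quad\text{s.t. } x\in C=\{x\in S\mid G(x)\cap(-P)\ne\varnothing\}.$$

We put $F(A)=\bigcup_{x\in A}F(x)$ and $(F,G)(x)=F(x)\times G(x)$.

**Definition 2.2.** [4]. A pair $(x_0,y_0)$ with $x_0\in C$ and $y_0\in F(x_0)$ is a *weak $E$-optimal point* of (VP) if $(y_0-\operatorname{int}E)\cap F(C)=\varnothing$.

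We call a convex combination *nontrivial* if at least two of its weights are nonzero.

**Definition 2.3.** Let $A$ be a nonempty subset of a real linear space. Points $a_1,\dots,a_n\in A$ form an *$n$-hole* of $A$ if none of their nontrivial convex combinations belongs to $A$. We denote by $\nu(A)\in\{1,2,\dots,\infty\}$ the supremum of all $n$ for which $A$ has an $n$-hole.

**Remark 2.1.** A hole is the vertex set of a polytope that contains no other point of $A$, see [18, 19]. Every nonempty part of a hole is a hole. Hence $\nu(A)\le p$ means that $A$ has no $(p+1)$-hole. A closed set $A$ satisfies $\nu(A)=1$ if and only if it is convex. Indeed, if $a,b\in A$ and $[a,b]\not\subset A$, then the endpoints of a component of $[a,b]\setminus A$ form a $2$-hole.

The next notion is adapted from [21].

**Definition 2.4.** A convex set $Q$ *hides* the points $a_1,\dots,a_n$ if none of them lies in $Q$ and $[a_i,a_j]\cap Q\ne\varnothing$ whenever $i\ne j$.

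For $b\notin Q$ we put

$$U_Q(b)=\{y\mid [y,b]\cap Q\neq\varnothing\}=\bigcup_{\lambda\ge1}\big(b+\lambda(Q-b)\big).$$

This set contains $Q$, and it is open if $Q$ is open. It is convex because $\alpha(Q-b)+\beta(Q-b)=(\alpha+\beta)(Q-b)$ for $\alpha,\beta\ge0$.

**Lemma 2.1.** *Let a convex set $Q$ hide $a_1,\dots,a_n$.*

(i) *If $c\in\operatorname{conv}(Q\cup\{a_i\})\setminus Q$, then $Q$ also hides the points obtained by replacing $a_i$ with $c$.*

(ii) *Every nontrivial convex combination of $a_1,\dots,a_n$ has the form $sa_i+(1-s)q$ for some index $i$, some $q\in Q$ and some $s\in[0,1)$.*

*Proof.* (i) For $j\ne i$, the convex set $U_Q(a_j)$ contains $Q$ and $a_i$. Hence it contains $c$.

(ii) Consider representations of the given point as $\sum_i s_ia_i+rq$, where $q\in Q$ and the weights are nonnegative with sum one. Start from the given combination, with $r=0$.

Suppose that $s_i,s_j>0$ with $i\ne j$. Choose $\alpha\in(0,1)$ such that $q'=\alpha a_i+(1-\alpha)a_j\in Q$, and put $\delta=\min\{s_i/\alpha,\ s_j/(1-\alpha)\}$. Replace $s_i,s_j,r,q$ by

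$$s_i-\delta\alpha,\qquad s_j-\delta(1-\alpha),\qquad r+\delta,\qquad \frac{rq+\delta q'}{r+\delta}.$$

This represents the same point, with a larger $r$ and fewer positive $s_l$. The step applies at least once. After finitely many steps, $r>0$ and at most one $s_l$ is positive. ∎

**Lemma 2.2.** *Let $A\subset Y$ be closed and let $n\ge2$.*

(i) *If a convex set disjoint from $A$ hides $n$ points of $A$, then $A$ has an $n$-hole.*

(ii) *If $a_1,\dots,a_n$ is a hole of $A$, then some open convex set disjoint from $A$ contains all the midpoints $(a_i+a_j)/2$, $i\ne j$.*

*Proof.* (i) Let $Q$ be convex and disjoint from $A$, and let it hide $a_1,\dots,a_n\in A$. Put $\Delta=\operatorname{conv}\{a_1,\dots,a_n\}$. Choose one point in each set $Q\cap[a_i,a_j]$, $i\neq j$, and replace $Q$ by the convex hull of these points. Then $Q$ is a compact subset of $\Delta$.

Fix a Euclidean norm on the span of $\Delta$. The tuples in $(A\cap\Delta)^n$ that are hidden by $Q$ form a nonempty compact set. Let $(b_1,\dots,b_n)$ minimize $\sum_i\operatorname{dist}(b_i,Q)$ on this set.

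Suppose that a nontrivial convex combination $c$ of the $b_i$ belongs to $A$. By Lemma 2.1(ii), $c=sb_i+(1-s)q$ with $q\in Q$ and $0\le s<1$. Since $\operatorname{dist}(b_i,Q)>0$, we get

$$\operatorname{dist}(c,Q)\le s\operatorname{dist}(b_i,Q)<\operatorname{dist}(b_i,Q).$$

By Lemma 2.1(i) we may replace $b_i$ with $c$, which contradicts minimality. Hence $b_1,\dots,b_n$ is a hole.

(ii) Let $M$ be the convex hull of the midpoints. Each point of $M$ is a convex combination of the $a_i$ with all weights at most $1/2$. Thus the compact set $M$ is disjoint from $A$. By local convexity, there is an open convex neighborhood $V$ of $0$ with $(M+V)\cap A=\varnothing$. ∎

**Lemma 2.3.** *Let $p\geq 1$, and let $Q\ne Y$ be a nonempty open convex set that hides no $p+1$ points of $Y$. Then $Q$ is an intersection of $p$ open half-spaces.*

*Proof.* Let $Q$ hide $u_1,\dots,u_n$, with $n$ as large as possible. Then $1\le n\le p$. A segment from $u_i$ to a point of $Q$ meets the boundary of $Q$. By Lemma 2.1(i), we may therefore assume that all $u_i$ are boundary points.

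Put $U_i=\bigcap_{j\ne i}U_Q(u_j)$, with $U_1=Y$ if $n=1$. This is an open convex set containing $u_i$. The set $U_i\setminus Q$ is also convex. Otherwise two of its points would span a segment meeting $Q$, and together with the $u_j$, $j\neq i$, they would give $n+1$ hidden points.

By the Hahn–Banach theorem, there are $\mu_i\in Y^*\setminus\{0\}$ and $c_i\in\mathbb R$ such that

$$\langle q,\mu_i\rangle<c_i\le\langle u,\mu_i\rangle,\qquad\forall q\in Q,\ \forall u\in U_i\setminus Q.\tag{2}$$

Since $u_i\in\operatorname{cl}Q$, we have $\langle u_i,\mu_i\rangle=c_i$.

Suppose that $y\notin Q$ and $\langle y,\mu_i\rangle<c_i$ for all $i$. The points of $(u_i,y]$ close to $u_i$ belong to $U_i$, and $\mu_i$ is smaller than $c_i$ at these points. By (2) they belong to $Q$. Thus $Q$ hides $u_1,\dots,u_n,y$, contrary to the choice of $n$. Therefore $Q=\bigcap_{i\le n}\{y\mid\langle y,\mu_i\rangle<c_i\}$. ∎

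## 3. Nearly E-Subconvexlikeness of Order p

In this section we define the order of a set-valued map and show that it counts the multipliers in the alternative theorem. Throughout, $p$ is a positive integer.

**Definition 3.1.** The map $F$ is *nearly $E$-subconvexlike of order $p$* on $S$ if

$$\nu\big(\operatorname{clcone}(F(S)+E)\big)\le p .$$

**Remark 3.1.** By Remark 2.1, order one is exactly the nearly $E$-subconvexlikeness of [4, Definition 3.1]. A map of order $p$ is also of order $p+1$.

**Theorem 3.1.** *For a nonempty set $A\subset Y$, the following statements are equivalent:*

(a) $\nu(\operatorname{cl}A)\le p$;

(b) *no open convex set disjoint from $A$ hides $p+1$ points of $A$;*

(c) *every nonempty open convex set disjoint from $A$ is contained in an intersection of $p$ open half-spaces that is disjoint from $A$.*

*Proof.* An open set is disjoint from $A$ if and only if it is disjoint from $\operatorname{cl}A$. Hence (a) implies (b) by Lemma 2.2(i).

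Assume (b). By Zorn's lemma, the set given in (c) is contained in a maximal open convex set $Q$ disjoint from $A$. By Lemma 2.3, it suffices to show that $Q$ hides no $p+1$ points of $Y$.

Suppose that $Q$ hides $u_1,\dots,u_{p+1}$. Fix $q\in Q$ and put $v_i=u_i+\varepsilon(u_i-q)$ with $\varepsilon>0$. Then $u_i=(v_i+\varepsilon q)/(1+\varepsilon)$, so $v_i\notin Q$. Since $Q$ is open, it hides $v_1,\dots,v_{p+1}$ if $\varepsilon$ is small enough. The set

$$Q_i=\bigcup_{0<r\le1}\big(v_i+r(Q-v_i)\big)\subset\operatorname{conv}(Q\cup\{v_i\})$$

is open and convex, and it contains both $Q$ and $u_i$. By maximality of $Q$, there is a point $a_i\in Q_i\cap A$. Applying Lemma 2.1(i) to each index in turn, we find that $Q$ hides $a_1,\dots,a_{p+1}$. This contradicts (b), so (c) holds.

Assume (c), and suppose that $a_1,\dots,a_{p+1}$ is a hole of $\operatorname{cl}A$. Apply (c) to the set given by Lemma 2.2(ii). Each $a_j$ lies outside one of the $p$ half-spaces, so two of them lie outside the same half-space. Then so does their midpoint, which is a contradiction. ∎

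**Corollary 3.1.** *Let $D\subset Y$ be a nonempty closed cone with $\nu(D)\le p$.*

(i) *If $Q$ is a nonempty open convex set disjoint from $D$, then there are $\mu_1,\dots,\mu_p\in Y^*$, each negative on $Q$, such that $\max_i\langle d,\mu_i\rangle\ge0$ for all $d\in D$.*

(ii) *$D$ is weakly closed.*

*Proof.* The set $\widetilde Q=\bigcup_{t>0}tQ$ is open, convex and disjoint from $D$. Let $\{y\mid\langle y,\mu_i\rangle<c_i\}$, $1\le i\le p$, be the half-spaces that Theorem 3.1(c) gives for $\widetilde Q$. Letting $t\to0$ and $t\to\infty$, we obtain $c_i\ge0$ and $\mu_i\le0$ on $Q$. Since $Q$ is open, $\mu_i<0$ on $Q$. Every $d\in D$ satisfies $\langle d,\mu_i\rangle\ge c_i\geq 0$ for some $i$. This proves (i).

Applying (i) to an open convex neighborhood of a point outside $D$ gives a weak neighborhood of that point disjoint from $D$. This proves (ii). ∎

We can now state the main result.

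**Theorem 3.2.** *The map $F$ is nearly $E$-subconvexlike of order $p$ on $S$ if and only if, for every solid convex cone $H$ with $K\subset H\ne Y$, exactly one of the following statements holds:*

(i) $\exists\,x\in S$ *such that* $F(x)\cap\big(-(E+\operatorname{int}H)\big)\ne\varnothing$;

(ii) $\exists\,\mu_1,\dots,\mu_p\in H^+\setminus\{0\}$ *such that*

$$\max_{1\le i\le p}\langle y+e,\mu_i\rangle\ge0,\qquad\forall y\in F(S),\ \forall e\in E.$$

*Proof.* Put $D=\operatorname{clcone}(F(S)+E)$. Statements (i) and (ii) never hold together, because every element of $H^+\setminus\{0\}$ is negative on $-\operatorname{int}H$.

Assume that $\nu(D)\le p$ and that (i) fails. Then $F(S)+E$ is disjoint from $Q=-\operatorname{int}H$. The set $Q$ is open, is invariant under positive multiples and does not contain $0$. Hence $D\cap Q=\varnothing$. Corollary 3.1(i) gives $\mu_1,\dots,\mu_p$ that are positive on $\operatorname{int}H$ and whose maximum is nonnegative on $D$. Since $H\subset\operatorname{cl}\operatorname{int}H$, they belong to $H^+\setminus\{0\}$. Thus (ii) holds.

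Conversely, assume that $D$ has a hole $a_1,\dots,a_{p+1}$. We construct a cone $H$ for which both statements fail. For $\lambda>0$, $y\in F(S)$, $e\in E$ and $k\in K$, we have $\lambda(y+e)+k=\lambda(y+e+k/\lambda)\in D$. Taking closures gives

$$D+K\subset D.\tag{3}$$

By Lemma 2.2(ii), there is an open convex set $Q_0$, disjoint from $D$, that contains all the midpoints of the hole. Put

$$Q=\Big(\bigcup_{t>0}tQ_0\Big)-K,\qquad H=-\operatorname{cl}Q .$$

The set $Q$ is open, convex and invariant under positive multiples. By (3) it is disjoint from $D$, and in particular $0\notin Q$. Hence $H$ is a convex cone with $\operatorname{int}H=-Q$ and $H\ne Y$. Letting $t\to0$ shows that $K\subset H$.

Statement (i) fails because $F(S)+E\subset D$. If (ii) held, then $\max_i\mu_i$ would be nonnegative on $D$, by homogeneity and continuity. Some $\mu_i$ would then be nonnegative at two points of the hole, and hence at their midpoint. This is impossible, since the midpoint lies in $Q=-\operatorname{int}H$. ∎

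**Remark 3.2.** Let $K$ be solid and take $H=K$. By (1), statement (i) becomes $F(S)\cap(-\operatorname{int}E)\ne\varnothing$. For $p=1$, the inequality in (ii) becomes $\langle y,\mu_1\rangle\geq\sigma_{-E}(\mu_1)$ for all $y\in F(S)$. Thus Theorem 3.2 contains [4, Theorem 3.1].

For the single cone $H=K$, order $p$ is sufficient but not necessary. For instance, if $\operatorname{int}K$ is an intersection of $m$ open half-spaces, then $m$ multipliers suffice for every $F$. Example 3.1 shows that the geometry of $K$ allows no other general reduction.

The following two propositions estimate the order from the data.

**Proposition 3.1.** *Let $A,B,M\subset Y$ be nonempty, with $M$ convex. Then*

(i) $\nu(\operatorname{cl}(A\cup B))\le\nu(\operatorname{cl}A)+\nu(\operatorname{cl}B)$;

(ii) $\nu(\operatorname{cl}(A+M))\le\nu(\operatorname{cl}A)$;

(iii) $\nu(\operatorname{clcone}A)\le\nu(\operatorname{cl}A)$.

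*In particular, if $\nu(\operatorname{cl}(F(S)+K))\le p$ and $E$ is a union of $q$ convex sets, then $F-y_0$ is nearly $E$-subconvexlike of order $pq$ on $S$ for every $y_0\in Y$.*

*Proof.* We use Theorem 3.1(b). Part (i) follows by dividing the hidden points between $A$ and $B$.

For (ii), let an open convex set $Q$ disjoint from $A+M$ hide the points $a_i+m_i$. Then $Q-M$ is open, convex and disjoint from $A$, and it hides the points $a_i$.

For (iii), let an open convex set $Q$ disjoint from $\operatorname{cone}A$ hide two or more points $\lambda_ia_i$. All $\lambda_i$ are positive, since $[0,\lambda_ja_j]\subset\operatorname{cone}A$. Then $\bigcup_{t>0}tQ$ is open, convex and disjoint from $A$, and it hides the points $a_i$.

The last assertion follows from (i)-(iii) and the identity $F(S)-y_0+E=(F(S)+K)+(E-y_0)$. ∎

**Proposition 3.2.** *We have $\nu(\operatorname{cl}(F(S)+K))\le p$ in each of the following cases.*

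(i) *Among any $p+1$ points of $F(S)+K$, some two span a segment contained in $F(S)+K$.*

(ii) *$S=S_0\cap\pi^{-1}(M)$, where $S_0\subset X$ is convex, $\pi:X\to\mathbb R^d$ is linear and $M\subset\mathbb R^d$ is closed with $\nu(M)\le p$. Moreover, $F$ is defined on $S_0$ and the set $\Gamma=\{(x,y)\mid x\in S_0,\ y\in F(x)+K\}$ is convex.*

*Proof.* Case (i) is immediate from Theorem 3.1(b).

In case (ii), suppose that an open convex set $Q$ disjoint from $F(S)+K$ hides points $y_i\in F(x_i)+K$, where $x_i\in S$ and $1\le i\le p+1$. The set $\{\pi x\mid (x,y)\in\Gamma,\ y\in Q\}$ is convex and disjoint from $M$. By the convexity of $\Gamma$, it hides the points $\pi x_i\in M$. Lemma 2.2(i) then gives $\nu(M)>p$, a contradiction. ∎

**Remark 3.3.** Condition (i) is $(p+1)$-convexity in the sense of Valentine [22] and Kay and Guay [23]. In (ii) one may take $p=2$ for every closed $M\subset\mathbb R$. One may also take $p=2^d$ for $M=\mathbb Z^d$, by the classical observation that two of any $2^d+1$ lattice points have an integral midpoint.

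The first example shows that the number $p$ is sharp already for $H=K$.

**Example 3.1.** Let $p\ge2$, let $K$ be solid, and suppose that $\operatorname{int}K$ is not an intersection of $p-1$ open half-spaces. By Lemma 2.3, $-\operatorname{int}K$ hides some points $a_1,\dots,a_p$. Let $E=\operatorname{int}K$, $S=\{1,\dots,p\}$ and $F(i)=\{a_i\}$. Then $F$ has order $p$ by Proposition 3.1, and $F(S)\cap(-\operatorname{int}E)=\varnothing$. Each $\mu\in K^+\setminus\{0\}$ is nonnegative at no more than one $a_i$. Since $0\in\operatorname{cl}E$, statement (ii) of Theorem 3.2 cannot hold for $H=K$ with fewer than $p$ multipliers.

The second example shows that finite order does not come from a decomposition into convex pieces.

**Example 3.2.** Let $K=\mathbb R^3_+$ and $E=K\setminus\{0\}$. Let $S\subset[0,1]$ be the Cantor set, and let $F(t)=\{f(t)\}$ with $f(t)=(t,1-t,-1)$. By Propositions 3.1 and 3.2, $F$ has order two.

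The cone $D=\operatorname{clcone}(F(S)+E)$ contains $f(S)$. Suppose that $f(s)\in D$, so that $\lambda_nf(t_n)+k_n\to f(s)$ with $\lambda_n\geq 0$, $t_n\in S$ and $k_n\in K$. Adding the coordinates gives $k_n\to0$. Hence $\lambda_n\to1$ and $t_n\to s$, so $s\in S$. Since $S$ contains no interval, a convex subset of $D$ contains at most one point of $f(S)$. Thus $D$ is not even a countable union of convex sets.

In the third example the nonconvexity comes from the improvement set.

**Example 3.3.** Let $d\ge2$ and $N\geq 1$ be integers, let $k_1,\dots,k_d\in\operatorname{int}K$, and put

$$E=\Big\{\sum_{j=1}^d n_jk_j\ \Big|\ n\in\mathbb Z^d_+,\ \sum_{j=1}^d n_j=N\Big\}+K .$$

Apply Proposition 3.2(ii) to the map $x\mapsto\{\sum_jx_jk_j\}$ on the simplex $\{x\in\mathbb R^d_+\mid\sum_jx_j=N\}$, with $\pi$ the projection onto the first $d-1$ coordinates and $M=\mathbb Z^{d-1}$. This gives $\nu(\operatorname{cl}E)\le2^{d-1}$. By Proposition 3.1, every $F$ with $F(S)+K$ convex is nearly $E$-subconvexlike of order $2^{d-1}$, whatever $N$ and $Y$ are.

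## 4. Scalarization Theorems

In this section we characterize optimal points of (VP) by $p$ linear functionals. For the rest of the paper we fix $x_0\in C$ and $y_0\in F(x_0)$.

**Theorem 4.1.** *Let $K$ be solid, and let $F-y_0$ be nearly $E$-subconvexlike of order $p$ on $C$. Then $(x_0,y_0)$ is a weak $E$-optimal point of (VP) if and only if there exist $\mu_1,\dots,\mu_p\in K^+\setminus\{0\}$ such that*

$$\max_{1\le i\le p}\langle y-y_0+e,\mu_i\rangle\ge0,\qquad\forall y\in F(C),\ \forall e\in E.\tag{4}$$

*Proof.* Apply Theorem 3.2 to $F-y_0$ on $C$ with $H=K$. By (1), weak $E$-optimality is the failure of statement (i). ∎

**Remark 4.1.** The case $p=1$ is [4, Theorem 4.1].

For convex improvement sets, the variable $e$ can be eliminated through the support function. There is then also a converse in which the ordering cone stays fixed. The cone need not be solid.

**Theorem 4.2.** *The following statements are equivalent:*

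(a) $\nu(\operatorname{cl}(F(C)+K))\le p$;

(b) *for every solid convex improvement set $E$, the pair $(x_0,y_0)$ is a weak $E$-optimal point of (VP) if and only if there exist $\mu_1,\dots,\mu_p\in K^+\setminus\{0\}$ such that*

$$\max_{1\le i\le p}\big\{\langle y-y_0,\mu_i\rangle-\sigma_{-E}(\mu_i)\big\}\ge0,\qquad\forall y\in F(C).\tag{5}$$

*Proof.* If $y-y_0\in-\operatorname{int}E$, then $\langle y-y_0,\mu\rangle<\sigma_{-E}(\mu)$ for every $\mu\ne0$. Hence (5) always implies weak $E$-optimality.

Assume (a), and let $(x_0,y_0)$ be weak $E$-optimal for a solid convex $E$. By (1), the open convex set $Q=y_0-\operatorname{int}E$ satisfies $Q-K=Q$. It is therefore disjoint from $F(C)+K$. Theorem 3.1 gives $p$ half-spaces $\{y\mid\langle y,\mu_i\rangle<c_i\}$ containing $Q$ whose intersection misses $F(C)$. From $Q-K=Q$ we get $\mu_i\in K^+$. From $E\subset\operatorname{cl}\operatorname{int}E$ we get $c_i\ge\langle y_0,\mu_i\rangle+\sigma_{-E}(\mu_i)$. This proves (5).

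Assume (b), and suppose that $A=\operatorname{cl}(F(C)+K)$ has a $(p+1)$-hole. Let $Q_0$ be the set given by Lemma 2.2(ii), and put $Q=Q_0-K$. Since $A+K\subset A$, we have $Q\cap A=\varnothing$. In particular $y_0\notin Q$. Thus $E=y_0-Q$ is an open convex improvement set, and $(x_0,y_0)$ is weak $E$-optimal. By (5),

$$F(C)\subset\bigcup_{i=1}^p\{y\mid\langle y,\mu_i\rangle\ge\sigma_Q(\mu_i)\}.$$

This union is closed and stable under addition of $K$, so it contains $A$. Two points of the hole lie in the same member of the union, and so does their midpoint. But the midpoint belongs to the open set $Q$, on which $\mu_i<\sigma_Q(\mu_i)$. This contradiction proves (a). ∎

The weak closedness in Corollary 3.1 also yields strictly positive multipliers. Following [5], the pair $(x_0,y_0)$ is called *$E$-Benson proper efficient* if $\operatorname{clcone}(F(C)-y_0+E)\cap(-K)=\{0\}$.

**Theorem 4.3.** *Let $K=\operatorname{cone}B$, where $B$ is nonempty, convex and weakly compact and $0\notin B$. Let $F-y_0$ be nearly $E$-subconvexlike of order $p$ on $C$. Then $(x_0,y_0)$ is $E$-Benson proper efficient if and only if (4) holds for some $\mu_1,\dots,\mu_p\in K^{+s}$.*

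*Proof.* Put $D=\operatorname{clcone}(F(C)-y_0+E)$. If (4) holds with $\mu_i\in K^{+s}$, then $\max_i\mu_i$ is nonnegative on $D$ and negative on $-K\setminus\{0\}$. Hence $D\cap(-K)=\{0\}$.

Conversely, let $D\cap(-K)=\{0\}$. The weakly compact set $-B$ is disjoint from $D$, which is weakly closed by Corollary 3.1(ii). Hence there is a weakly open convex neighborhood $V$ of $0$ with $(-B+V)\cap D=\varnothing$. Corollary 3.1(i), applied to $-B+V$, gives $p$ functionals that satisfy (4) and are positive on $B$. They belong to $K^{+s}$. ∎

## 5. Lagrange Multiplier Theorems

In this section and the next, $K$ is solid and $k_0\in\operatorname{int}K$ is fixed. Let $L_p^+$ be the set of maps $T:Z\to Y$ of the form

$$T(z)=\Big(\max_{1\le i\le p}\langle z,\varphi_i\rangle\Big)k_0,\qquad\varphi_1,\dots,\varphi_p\in P^+.\tag{6}$$

These maps are continuous and positively homogeneous. They are also *monotone*, that is, $T(z+z')-T(z)\in K$ for all $z\in Z$ and $z'\in P$. The elements of $L_1^+$ are positive linear operators of the kind constructed in [4].

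The Lagrangian is $L(x,T)=F(x)+T(G(x))$. The set $E\times P$ is an improvement set with respect to $K\times P$, and we put

$$W=\operatorname{clcone}\big((F-y_0,G)(S)+E\times P\big).$$

**Theorem 5.1.** *Let $(F-y_0,G)$ be nearly $(E\times P)$-subconvexlike of order $p$ on $S$. The following statements are equivalent:*

(a) *there exists $T\in L_p^+$ such that*

$$(y_0-\operatorname{int}E)\cap L(S,T)=\varnothing;\tag{7}$$

(b) *relation (7) holds for some monotone, positively homogeneous map $T:Z\to Y$ that is continuous at $0$;*

(c) $(-k_0,0)\notin W$.

*In this case $(x_0,y_0)$ is a weak $E$-optimal point of (VP), and every $T$ as in* (a) *satisfies*

$$-T\big(G(x_0)\cap(-P)\big)\subset(\operatorname{int}K\cup\{0\})\setminus\operatorname{int}E.\tag{8}$$

*If moreover $0\in G(x_0)$, then $(x_0,y_0)$ is a weak $E$-optimal point of the unconstrained problem $\min_{x\in S}L(x,T)$.*

*Proof.* Clearly (a) implies (b).

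Assume (b). The set $O=\{(u,z)\mid u+T(z)\in-\operatorname{int}K\}$ is a neighborhood of $(-k_0,0)$. It is invariant under positive multiples and does not contain the origin. Suppose that $(y-y_0+e,z+z')\in O$ for some $(y,z)\in(F,G)(S)$, $e\in E$ and $z'\in P$. By monotonicity, $y+T(z)\in y_0-e-\operatorname{int}K$, which contradicts (7). Hence $O$ is disjoint from the cone whose closure is $W$, and (c) follows.

Assume (c). Choose an open convex neighborhood $N$ of $(-k_0,0)$ disjoint from $W$. By (3), applied to $W$, the open convex set $N-(K\times P)$ is also disjoint from $W$. Corollary 3.1(i) gives functionals $(\mu_i,\varphi_i)$, $1\le i\le p$, that are negative on this set and satisfy

$$\max_i\big\{\langle y-y_0+e,\mu_i\rangle+\langle z,\varphi_i\rangle\big\}\ge0,\qquad\forall (y,z)\in(F,G)(S),\ \forall e\in E.\tag{9}$$

Negativity on $(-k_0,0)-(K\times P)$ gives $\mu_i\in K^+$, $\varphi_i\in P^+$ and $\langle k_0,\mu_i\rangle>0$. Multiplying each pair by a positive number preserves (9), so we may assume that $\langle k_0,\mu_i\rangle=1$.

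Define $T$ by (6). Then $\langle T(z),\mu_i\rangle\ge\langle z,\varphi_i\rangle$ for all $i$, and (9) yields

$$\max_i\langle y+T(z)-y_0+e,\mu_i\rangle\ge0,\qquad\forall (y,z)\in(F,G)(S),\ \forall e\in E.$$

Hence $y+T(z)-y_0+e\notin-\operatorname{int}K$ for all such $y,z,e$. By (1), this is (7), so (a) holds.

Now let $T$ be as in (a). For $z\in-P$, the vector $-T(z)$ is a nonnegative multiple of $k_0$. Suppose that $x\in C$ and $y\in F(x)\cap(y_0-\operatorname{int}E)$, and choose $z\in G(x)\cap(-P)$. Then $y+T(z)\in y_0-\operatorname{int}E$, contrary to (7). So $(x_0,y_0)$ is weak $E$-optimal.

For $z\in G(x_0)$, applying (7) to $y_0+T(z)$ gives $-T(z)\notin\operatorname{int}E$, and (8) follows. Finally, $0\in G(x_0)$ implies $y_0\in L(x_0,T)$. Together with (7), this proves the last assertion. ∎

**Remark 5.1.** Condition (c) is an image regularity condition of the type studied in [24]. In scalar optimization, the relation between such calmness conditions and exact penalties is classical, see [25]. What Theorem 5.1 adds is the bound on the multiplier: if any penalty as in (b) is exact, then one with $p$ linear pieces is exact. The cone $P$ need not be solid.

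The next theorem derives (c) from a Slater condition.

**Theorem 5.2.** *Let $P$ be solid, let $(x_0,y_0)$ be a weak $E$-optimal point of (VP), and let $(F-y_0,G)$ be nearly $(E\times P)$-subconvexlike of order $p$ on $S$. Suppose that $S=\bigcup_{j\in J}S_j$, where $J$ is an arbitrary index set, and that*

(i) *$(F-y_0,G)$ is nearly $(E\times P)$-subconvexlike of order one on each $S_j$;*

(ii) *some $(\hat y,\hat z)\in Y\times(-\operatorname{int}P)$ belongs to $(F,G)(S_j)+K\times P$ for every $j$.*

*Then there exists $T\in L_p^+$ satisfying (7) and (8).*

*Proof.* By weak $E$-optimality and (1), the set $(F-y_0,G)(S)+E\times P$ is disjoint from $-(\operatorname{int}K\times\operatorname{int}P)$. Hence so is $W$.

Let $W_j$ be defined as $W$, with $S_j$ in place of $S$. Then $W=\operatorname{cl}\bigcup_jW_j$. Fix $e\in E$ and put $\hat w=(\hat y-y_0+e,\hat z)$. Each $W_j$ is a convex cone containing $\hat w$. Therefore $W+t\hat w\subset W$ for all $t>0$.

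For small $t>0$, the point $(-k_0,0)+t\hat w$ lies in $-(\operatorname{int}K\times\operatorname{int}P)$. It follows that $(-k_0,0)\notin W$, and Theorem 5.1 applies. ∎

**Remark 5.2.** If $J$ is finite, then (ii) holds as soon as each $(F,G)(S_j)$ contains a pair $(y_j,z_j)$ with $z_j\in-\operatorname{int}P$. It suffices to take for $\hat y$ a large multiple of $k_0$ and for $\hat z$ a small positive multiple of one $z_j$. When $p=1$ and $J$ has one element, we recover [4, Theorem 5.1]. In general, the number of pieces of $T$ is bounded by the order, however large $J$ is.

The following examples show that $p$ pieces may be needed, and that one Slater point is not enough when $p\ge2$. In both, $Y=\mathbb R$, $K=\mathbb R_+$, $E=(0,\infty)$ and $k_0=1$.

**Example 5.1.** Let $p\geq 2$, $Z=\mathbb R^p$ and $P=\mathbb R^p_+$. Let $g_i\in Z$ have $i$-th coordinate $1$ and all other coordinates $-1$, and let $\mathbf 1=(1,\dots,1)$. Put

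$$S_i=\{\alpha(-1,g_i)+\beta(1,-\mathbf 1)\mid\alpha,\beta\ge0\},\qquad S=\bigcup_{i=1}^pS_i,$$

and let $F(u,z)=\{u\}$ and $G(u,z)=\{z\}$. Feasibility forces $\alpha\le\beta$, so $x_0=0$ and $y_0=0$ form a weak $E$-optimal point. The cone $W$ is a union of $p$ closed convex cones, and Theorem 5.2 applies with $(\hat y,\hat z)=(1,-\mathbf 1)$.

Relation (7) requires $T(g_i)\ge1$ for every $i$. Since $g_i+g_j\in-P$ for $i\ne j$, no element of $P^+$ is positive at two of the $g_i$. Thus no multiplier of the form (6) has fewer than $p$ pieces. In particular, there is no positive linear multiplier.

**Example 5.2.** Let $Z=\mathbb R$, $P=\mathbb R_+$ and $S=[0,1]\cup\{2\}$. Put $(F,G)(x)=\{(-x,x^2)\}$ for $x\in[0,1]$ and $(F,G)(2)=\{(1,-1)\}$. Then $(x_0,y_0)=(0,0)$ is weak $E$-optimal, $(F,G)$ has order two, and $2$ is a Slater point. However, $(-1,x)\in W$ for $0<x\le1$, so $(-1,0)\in W$. By Theorem 5.1, no map as in (a) or (b) satisfies (7).

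## 6. Weak E-Duality

Following [4], but with multipliers in $L_p^+$, we put

$$\Phi(T)=\{v\in L(S,T)\mid(v-\operatorname{int}E)\cap L(S,T)=\varnothing\}$$

and consider the dual problem

$$(\mathrm{VD}_p)\qquad\max\bigcup_{T\in L_p^+}\Phi(T).$$

**Definition 6.1.** The elements of $\bigcup_{T\in L_p^+}\Phi(T)$ are the *feasible points* of $(\mathrm{VD}_p)$. A feasible point $\bar v$ is a *weak $E$-optimal solution* of $(\mathrm{VD}_p)$ if $v-\bar v\notin\operatorname{int}E$ for every feasible point $v$.

**Theorem 6.1.** (Weak $E$-Duality). *If $y\in F(C)$ and $v$ is a feasible point of $(\mathrm{VD}_p)$, then $v-y\notin\operatorname{int}E$.*

*Proof.* Let $v\in\Phi(T)$ and $y\in F(x)$ with $x\in C$. Choose $z\in G(x)\cap(-P)$, so that $-T(z)\in K$. If $v-y\in\operatorname{int}E$, then (1) gives $v-(y+T(z))\in\operatorname{int}E$. This contradicts $v\in\Phi(T)$. ∎

**Theorem 6.2.** (Strong $E$-Duality). *Let $(F-y_0,G)$ be nearly $(E\times P)$-subconvexlike of order $p$ on $S$, and let $0\in G(x_0)$. Then $y_0$ is a weak $E$-optimal solution of $(\mathrm{VD}_p)$ if and only if $(-k_0,0)\notin W$.*

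*Proof.* Since $0\in G(x_0)$, we have $y_0\in L(S,T)$ for every $T\in L_p^+$. Hence $y_0$ is feasible for $(\mathrm{VD}_p)$ exactly when statement (a) of Theorem 5.1 holds, that is, when $(-k_0,0)\notin W$. Since $y_0\in F(C)$, Theorem 6.1 shows that $y_0$ is weak $E$-optimal for $(\mathrm{VD}_p)$ whenever it is feasible. ∎

## 7. Concluding Remarks

The convexity assumption of [4] is the first level of a hierarchy. Its $p$-th level describes exactly the maps for which $p$ linear multipliers give an alternative theorem for all proper solid convex cones containing $K$. For a solid ordering cone, the scalarization theorem extends to every level, and so do the Lagrange multiplier and strong duality theorems under the regularity condition of Theorem 5.1.

Our converse statements let either the cone or the convex improvement set vary. For one fixed pair $(K,E)$, the order is only an upper bound for the number of multipliers. We have also not treated weak solutions defined through quasi interiors, as in [7].
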